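# Weak observability of fractional heat equations from thick sets: rational versus irrational orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best constant $C_{\rm obs}(\alpha)$ in the weak observability inequality with remainder $\alpha$ for the semigroup $e^{-t(-\Delta)^s}$, $0<s<1/2$, on $L_p(\mathbb R^d)$, observed on a thick set during a fixed time. If $s$ is irrational and the set is not dense, then $\ln C_{\rm obs}(\alpha)=(\ln\frac1\alpha)^{1/(2s)+o(1)}$ as $\alpha\to0$. For rational $s$ this can fail. In every dimension $d\ge2$ we construct one closed periodic set, of density arbitrarily close to one, whose exponent is strictly larger than $1/(2s)$ for every rational $s\in(0,1/2)$. For $s=k/q$ in lowest terms the exponent of a thick set never exceeds $(q-1)/(2k-1)$. Hence the upper and lower exponents of our set are continuous exactly at the irrational orders. For $p<\infty$ the same statements hold for the cost of $\alpha$-controllability.

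**Mathematics Subject Classification (2020).** 93B07, 93B05, 35R11, 47D06, 41A30.

**Keywords.** Weak observability, control cost, fractional powers, thick sets, Müntz polynomials

## 1 Introduction

Let $s\in(0,1/2)$, $p\in[1,\infty)$, and let $E\subset\mathbb R^d$ be thick. In $L_p(\mathbb R^d)$ we study the system
$$\dot x(t)=-(-\Delta)^sx(t)+\mathbf 1_Eu(t),\qquad t>0,\qquad x(0)=x_0. \tag{1}$$
For a fixed time $T$ and small $\alpha$, we ask how large a control is needed to achieve $\|x(T)\|\le\alpha\|x_0\|$, uniformly in $x_0$. By the duality results of [TWX20, EGST21], this amounts to finding the best constant $C_{\rm obs}$ in a weak observability inequality with remainder $\alpha$.

Egidi, Gallaun, Seifert and Tautenhahn [EGST21] derive such inequalities from an uncertainty principle and a dissipation estimate at one spectral parameter $\lambda$; see [HWW21, LWXY20] for Hilbert spaces. For (1) their constants have the form
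$$C_{\rm obs}\lesssim e^{c_1\lambda},\qquad \alpha\lesssim e^{c_1\lambda-c_2T\lambda^{2s}}. \tag{2}$$
Since $2s<1$, this gives small $\alpha$ only for large $T$. The natural improvement would be to remove the term $c_1\lambda$ from the bound on $\alpha$, which would give $\ln C_{\rm obs}\lesssim(\ln\frac1\alpha)^{1/(2s)}$ in every time. We show that for irrational $s$ this improvement holds, up to an arbitrarily small loss in the exponent. For rational $s$ and $d\ge2$ it fails by a power on a suitable thick set.

For $s<1/2$, the value $\alpha=0$ cannot be reached in $L_2$ from a set which is not dense [Koe20], but it can be reached from sets which are sufficiently thick at all scales [AK22]. Alphonse and Martin [AM21] reach every $\alpha>0$ in $L_2$, in every time and from every thick set, under a quasi-analyticity assumption which excludes $s<1/2$. The cost of approximate control from exterior open sets is estimated in [RS20]. We are not aware of an earlier result in which the control cost depends on the arithmetic of $s$.

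This dependence arises as follows. An observation on $(0,T)\times E$ controls many space-time derivatives on a thick set, that is, the powers $(-\Delta)^{ls+j}$ with $l,j\in\mathbb N_0$. For irrational $s$ these exponents meet infinitely many classes modulo $1$, and efficient low-pass filters can be built from them. For $s=k/q$ there are only $q$ classes. To make a solution small on $E$, it then suffices to make the $q$ functions $(-\Delta)^{l/q}f$, $0\le l<q$, small near $E$.

Section 2 contains the statements. In Section 3 we prove the upper bounds, using a variant of the contour integral for Müntz–Legendre polynomials [BE95, Section 3.4]. Section 4 contains the lower bounds. Wave packets as in [Koe20] give the exponent $1/(2s)$. To exceed it, we correct a wave packet on finer and finer scales. This strategy goes back to Wolff [Wol95] and Bourgain and Wolff [BW90], and was applied to a Riesz potential in [BH01]. Our correction treats $q$ powers at once, and it multiplies the *logarithm* of the error by a fixed factor on most of the space. The approximation lemma behind it is a quantitative relative of the entanglement principle of [FKU24, FL24]. In Section 5 we return to (1).

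## 2 Weak observability and its cost

Let $s\in(0,1/2)$, $\sigma=2s$, $T>0$ and $p,r\in[1,\infty]$. We write $a(D)$ for the Fourier multiplier with symbol $a$, and $S_t=e^{-t|D|^\sigma}$. The *spectrum* of a function is the support of its Fourier transform. The constants $C,c>0$ may change from line to line. They never depend on $f$ or on the large parameters.

**Definition 2.1.** A measurable set $E\subset\mathbb R^d$ is *thick*, with parameters $\gamma,L_0>0$, if $|E\cap Q|\ge\gamma|Q|$ for every axis-parallel cube $Q$ of side $L_0$. It *contains equidistributed balls* if, for some $\delta,L_0>0$, every such $E\cap Q$ contains a ball of radius $\delta$.

For $\alpha>0$ let $C_{\rm obs}(\alpha)\in[0,\infty]$ be the smallest constant such that
$$\|S_Tf\|_p\le C_{\rm obs}(\alpha)\,\|S_{(\cdot)}f\|_{L_r((0,T);L_p(E))}+\alpha\|f\|_p\qquad(f\in L_p(\mathbb R^d)). \tag{3}$$
Let $\kappa_-(s,E)$ and $\kappa_+(s,E)$ be the lower and upper limits of
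$$\frac{\ln\ln(3+C_{\rm obs}(\alpha))}{\ln\ln(1/\alpha)}\qquad(\alpha\to0).$$

The following results hold for all $T$, $p$ and $r$.

**Theorem 2.2.** *Let $d\ge1$, $s\in(0,1/2)$, and let $E$ be thick. Then $C_{\rm obs}(\alpha)<\infty$ for all $\alpha>0$, and the following hold.*

*(a) If $s$ is irrational, or if $E$ contains equidistributed balls, then $\kappa_+(s,E)\le\frac1{2s}$.*

*(b) If $s=k/q$ in lowest terms, then $\kappa_+(s,E)\le\frac{q-1}{2k-1}$.*

*(c) If $E$ is not dense, then $\kappa_-(s,E)\ge\frac1{2s}$.*

Our main result shows that the hypothesis in (a) cannot be dropped.

**Theorem 2.3.** *Let $d\ge2$ and $\varepsilon\in(0,1)$. There is a closed $\mathbb Z^d$-periodic set $E\ne\mathbb R^d$ with $|E\cap[0,1]^d|>1-\varepsilon$ such that*
$$\kappa_-(s,E)\ge\frac1{2s}+c(d,s)\qquad\text{for every rational }s\in(0,1/2).$$
*Here $c(d,s)>0$ depends only on $d$ and $s$, and $E$ does not depend on $T,p,r$.*

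**Corollary 2.4.** *For this set and $s\in(0,1/2)$, we have $\kappa_\pm(s,E)=1/(2s)$ if and only if $s$ is irrational. The functions $s\mapsto\kappa_\pm(s,E)$ are continuous at the irrational points and discontinuous at the rational points.*

*Proof.* The set is thick and not dense, so both theorems apply. They give the first assertion and the discontinuities. If reduced fractions $k/q$ tend to an irrational $s$, then $k\to\infty$ and $(q-1)/(2k-1)\to1/(2s)$. This gives the continuity. ∎

*Remark 2.5.* We do not determine the largest possible exponent for rational $s$, and we do not know whether Theorem 2.3 holds for $d=1$. The assumption $d\ge2$ is used only in (15).

## 3 Upper bounds for arbitrary thick sets

Let $\chi$ be smooth, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$, and put $P_\lambda=\chi(D/\lambda)$. We use the elementary bound
$$\|a(D)\|_{L_p\to L_p}\le\|\mathcal F^{-1}a\|_1\le C\max_{|\beta|\le d+1}\|\partial^\beta a\|_1. \tag{4}$$
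It implies the dissipation estimate $\|(I-P_\lambda)S_T\|\le Ce^{-c\lambda^\sigma}$ for $\lambda\ge1$; see also [EGST21, Proposition 4.3]. The Logvinenko–Sereda theorem [Kov01] states that
$$\|g\|_p\le d_0e^{d_1\lambda}\|g\|_{L_p(E)} \tag{5}$$
if $E$ is thick and $g\in L_p$ has spectrum in $[-\lambda,\lambda]^d$. Here $d_0,d_1$ depend only on $d,\gamma,L_0$.

By subordination, the kernel $k_1$ of $S_1$ is a probability density with $\nabla k_1,\ x\cdot\nabla k_1\in L_1$. Scaling gives $\|\nabla S_t\|\le Ct^{-1/\sigma}$ and $\|\partial_tS_t\|\le C/t$. The semigroup property then yields, for a space-time derivative of order $j\ge1$,
$$\|\partial^\beta S_t\|\le(Cj)^{j/\sigma}\qquad(t\ge T/2). \tag{6}$$

By Hölder's inequality it suffices to prove the upper bounds for $r=1$. Put $u(t,x)=S_tf(x)$ and $\mathcal O(f)=\int_0^T\|S_tf\|_{L_p(E)}\,dt$.

**Lemma 3.1.** *Let $E$ be thick with parameters $\gamma,L_0$, and let $A>0$. For all large $n$ there is a thick set $E_n\supset\{x:\operatorname{dist}(x,E^c)\ge1/n\}$, with parameters $\gamma/4,L_0$, such that all space-time derivatives of order $|\beta|\le n$ satisfy*
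$$\|\partial^\beta u(T,\cdot)\|_{L_p(E_n)}\le n^{Cn}\mathcal O(f)+n^{-An}\|f\|_p.$$

*Proof.* Let $\ell=n^{-b}$, with $b\ge2$ chosen below. Let $E_n$ be the union of the cubes $Q$ of the grid $\ell\mathbb Z^d$ with $|E\cap Q|\ge\gamma|Q|/2$. Every cube of side $L_0$ meets $E_n$ in measure at least $\gamma L_0^d-\frac\gamma2(L_0+2\ell)^d$. So $E_n$ has the two geometric properties for large $n$.

Fix such a $Q$. Put $\mathcal Q=[T-\ell,T]\times Q$ and $M_Q=\max_{|\beta|=2n}\sup_{\mathcal Q}|\partial^\beta u|$. Apply the embedding $W^{d+1,1}\subset L_\infty$ on $[T/2,T]\times(x+[-1,1]^d)$ for each $x\in Q$, followed by Young's inequality and (6). This gives
$$\Big\|\sum_QM_Q\mathbf 1_Q\Big\|_p\le n^{C_0n}\|f\|_p,$$
with $C_0$ independent of $b$.

Let $\Pi$ be the Taylor polynomial of $u$ of degree less than $2n$ at a point of $\mathcal Q$. On $\mathcal Q$ we have $|\partial^\beta(u-\Pi)|\le((d+1)\ell)^{2n-|\beta|}M_Q$. The Remez inequality [BG73] states that
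$$\sup_{\mathcal Q}|\Pi|\le\big(4(d+1)|\mathcal Q|/|F|\big)^{\deg\Pi}\sup_F|\Pi|$$
for every $F\subset\mathcal Q$ of positive measure. We take for $F$ the part of $[T-\ell,T]\times(E\cap Q)$ where $|\Pi|$ is at most twice its mean over that set. By Markov's inequality, $\sup_{\mathcal Q}|\partial^\beta\Pi|\le(8n^2/\ell)^n\sup_{\mathcal Q}|\Pi|$. Altogether,
$$\sup_Q|\partial^\beta u(T,\cdot)|\le\frac{(Cn^2/\ell)^n}{\ell\,|Q|}\int_0^T\!\!\int_{E\cap Q}|u|+(Cn^2\ell)^nM_Q.$$
Averaging over grid cubes is a contraction in $L_p$. The claim follows by choosing $b$ large. ∎

**Lemma 3.2.** *Let $q\ge2$ be such that $0,s,\dots,(q-1)s$ are distinct modulo $1$. For integers $\max\{q,4\}\le a<n$ put*
$$\Lambda=\{ls+j:0\le l<q,\ j\in\mathbb N_0\}\cap[a,n),\qquad x_0=(a/n)^{2q}.$$
*There is a function $\Psi(x)=1+\sum_{\nu\in\Lambda}c_\nu x^\nu$ with $\sum|c_\nu|\le n^{Cn}$ such that, for $0<x\le1$ and $0\le j\le d+1$,*
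$$|(x\partial_x)^j\Psi(x)|\le(Cx_0/x)^a,\qquad|(x\partial_x)^j(\Psi(x)-1)|\le(Cx/x_0)^{a/2}.$$

*Proof.* Fix a probability density $\varphi\in C_c^\infty((1/2,1))$ and let $G(w)=\int\varphi(t)t^w\,dt$. Integration by parts gives $|G(w)|\le C2^a(1+|w|)^{-d-3}$ for $\operatorname{Re}w\ge-a$. Put
$$\mathcal B(w)=\prod_{\nu\in\Lambda}\frac{1+w/(\nu+2a)}{1-w/\nu},$$
and let $\Psi(x)$ be the sum of the residues of $G(w)\mathcal B(w)x^w/w$. The set $\Lambda$ has at most $qn$ points, separated by a constant depending only on $s$ and $q$. This gives $\sum|c_\nu|\le n^{Cn}$.

Each interval $[j,j+1)$ with integer $a\le j<n$ contains exactly $q$ points of $\Lambda$. On the line $\operatorname{Re}w=-a$ we have $|\nu+2a+w|=|\nu-w|$, so
$$|\mathcal B(w)|=\prod_\nu\frac{\nu}{\nu+2a}\le\exp\Big(-\sum_\nu\frac{2a}{\nu+2a}\Big)\le(4a/n)^{2aq}.$$
On the line $\operatorname{Re}w=a/2$ each factor has its largest modulus at $w=a/2$, so
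$$|\mathcal B(w)|\le\exp\Big(\sum_\nu\frac a{\nu-a/2}\Big)\le(4n/a)^{aq}.$$
For $0<x\le1$, closing the contour to the right shows that $\Psi(x)$ and $\Psi(x)-1$ equal $-\frac1{2\pi i}\int G(w)\mathcal B(w)x^w\,\frac{dw}w$ over the first and the second line, respectively. Differentiating under the integral gives the estimates. ∎

*Proof of Theorem 2.2 (a), (b).* We treat two cases together.

- Case 1: $q$ is as in Lemma 3.2, $\sigma q>1$, and $\vartheta=1/\sigma$.
- Case 2: $E$ contains equidistributed balls of radius $\delta$, $q=2$, and $\vartheta=1$.

We prove that $\kappa_+\le1/(\sigma b_*)$, where $b_*=(q-\vartheta)/(q-1)$. Case 1 then gives (b), and it gives (a) for irrational $s$ as $q\to\infty$. Case 2 gives the rest of (a).

Let $b<b_*$ and $b'=\vartheta-q(1-b)$. Then $b'<b$, and $b'\to b_*$ as $b\to b_*$, so we may assume $b'>0$. For large $n$ put
$$a=\lceil n^b\rceil,\qquad\Xi=(n\ln^2n)^\vartheta,\qquad\lambda_0=\Xi\,(a/n)^q.$$
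Then $\lambda_0\ge n^{b'}\ln^2n$ and $\lambda_0=o(a)$. Let $\tau=0$ in Case 1 and $\tau=1/\Xi$ in Case 2, and set
$$m_0(\xi)=\Psi(|\xi|^2/\Xi^2)e^{-T|\xi|^\sigma},\qquad m(\xi)=m_0(\xi)e^{-\tau|\xi|^2}.$$

The function $m_0(D)f$ is a linear combination of derivatives $\partial^\beta u(T,\cdot)$ with $|\beta|\le3n$, with coefficients of total size at most $n^{Cn}$. In Case 1, Lemma 3.1 therefore gives, with $E'=E_{3n}$,
$$\|m(D)f\|_{L_p(E')}\le n^{Cn}\mathcal O(f)+e^{-n}\|f\|_p. \tag{7}$$
In Case 2, (7) holds for the thick set $E'=\{x:\operatorname{dist}(x,E^c)\ge\delta/2\}$. Indeed, the $\delta/4$-neighbourhood of $E'$ lies in $E_{3n}$, the kernel of $e^{\tau\Delta}$ has mass at most $Ce^{-cn\ln^2n}$ in $|x|\ge\delta/4$, and $\|m_0(D)\|\le n^{Cn}$ by (6).

Let $\mu=K\lambda_0$ and $\lambda=\lambda_0/K$, with a large constant $K$. By Lemma 3.2, the derivatives up to order $d+1$ of $m$ on $\mu/2\le|\xi|\le\Xi$ are bounded by $Ce^{-2a}$. The same holds for those of $\Psi(|\xi|^2/\Xi^2)-1$ on $|\xi|\le\lambda$. For $t=|\xi|/\Xi\ge1$, the derivatives of $m$ are bounded by $n^{Cn}t^{3n}\exp(-ct^\sigma n\ln^2n)$. Hence (4) gives
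$$\|(I-P_\mu)m(D)\|\le e^{-a},\qquad\|P_\lambda(m_0(D)-S_T)\|\le e^{-a}.$$
From the first estimate, (5) and (7),
$$\|P_\mu m(D)f\|_p\le d_0e^{d_1\mu}\big(n^{Cn}\mathcal O(f)+2e^{-a}\|f\|_p\big).$$
Moreover $P_\lambda m_0(D)=P_\lambda e^{\tau|D|^2}P_\mu m(D)$, and $\|P_\lambda e^{\tau|D|^2}\|\le e^{C\lambda}$ by (4), since $\tau\lambda\le1$. Using $\lambda,\mu=o(a)$ and the dissipation estimate, we obtain
$$\|S_Tf\|_p\le n^{Cn}\mathcal O(f)+\big(e^{-a/2}+Ce^{-c\lambda^\sigma}\big)\|f\|_p.$$
Thus $C_{\rm obs}(\exp(-n^{\sigma b'}))\le n^{Cn}$ for all large $n$. Since $C_{\rm obs}$ is nonincreasing, it is finite everywhere and $\kappa_+\le1/(\sigma b')$. Now let $b\to b_*$. ∎

## 4 Lower bounds

For $\zeta\in\mathbb C^d$ we write $\zeta^2=\sum\zeta_j^2$. The Euclidean, sum and maximum norms are $|\zeta|$, $|\zeta|_1$ and $|\zeta|_\infty$. Fractional powers are principal values.

### 4.1 Band-limited functions and wave packets

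**Lemma 4.1.** *Let $\varepsilon_0=e^{-d-1}/8$. There is an entire function $\psi$ with $|\psi(x+iy)|\le Ce^{C|y|-|x|^{1/2}}$ such that, on $\mathbb R^d$,*
$$0\le\psi\le1,\qquad\psi(x)\ge1-\varepsilon_0\ \ (|x|_\infty\le\tfrac12),\qquad\psi(x)\le\varepsilon_0e^{-|x|^{1/2}}\ \ (|x|_\infty\ge1).$$

*Proof.* Let $\phi$ be the square of the Fourier transform of a nonzero real even compactly supported function of Gevrey class $3/2$, normalized by $\int\phi=1$. Then $\phi\ge0$ on $\mathbb R^d$ and $|\phi(x+iy)|\le Ce^{C|y|-c|x|^{2/3}}$. Take $\psi=\mathbf 1_{[-3/4,3/4]^d}*t^d\phi(t\,\cdot)$ with $t$ large. ∎

**Lemma 4.2.** *Let $g$ be a Schwartz function or a $\mathbb Z^d$-periodic function with spectrum in $[-\Lambda,\Lambda]^d$. Let $a$ be holomorphic near the polydisc $|\xi|_\infty\le6\Lambda$ and bounded by $A_1$ on it.*

*(a) If $w\in\mathbb C^d$ and $|g(w+\zeta)|\le A_2e^{\Lambda|\zeta|_1}$ for all $\zeta\in\mathbb C^d$, then $|a(D)g(w)|\le2^dA_1A_2$.*

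*(b) We have $\|a(D)g\|_p\le2^dA_1\|g\|_p$, with norms over $[0,1]^d$ in the periodic case.*

*Proof.* The Taylor coefficients of $a$ are bounded by $A_1(6\Lambda)^{-|\beta|}$. In (a), Cauchy's estimate with radii $\beta_j/\Lambda$ gives $|\partial^\beta g(w)|\le A_2(e\Lambda)^{|\beta|}$. In (b), Bernstein's inequality gives $\|\partial^\beta g\|_p\le\Lambda^{|\beta|}\|g\|_p$. Sum over $\beta$. ∎

**Lemma 4.3.** *Let $\delta\in(0,1/4)$. There are $y_0>0$ and Schwartz functions $u_n$ with compact spectrum not containing $0$, independent of $s,T,p$, such that the following hold for large $n$.*

*(a) For $|x|_\infty\ge\delta$, $t\ge0$, $|y|\le y_0$ and $\vartheta\in[0,1]$,*
$$|S_tu_n(x)|+|(-\Delta)^\vartheta u_n(x+iy)|\le e^{-3n/2-|x|^{1/2}}.$$

*(b) If $u$ is $u_n$ or its $\mathbb Z^d$-periodization, then $\|u\|_p\ge e^{n/2}$ and $\|S_Tu\|_p\ge2\alpha_n\|u\|_p$. Here $\alpha_n=e^{-C_*n^\sigma}$ with a constant $C_*$.*

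*Proof.* For $|x|_\infty\ge1$ and $\zeta\in\mathbb C^d$, Cauchy's estimate for $\nabla\psi$ gives
$$|\psi(x+\zeta)|\le e^{-|x|^{1/2}}\big(\varepsilon_0+C|\zeta|e^{C|\zeta|}\big)\le\varepsilon_0e^{-|x|^{1/2}}e^{C'|\zeta|_1}.$$
Let $g=(e^2\psi(\cdot/\delta))^n$ and $\Lambda=C'n/\delta$, with $C'$ large. Then $g\ge0$, $g\ge e^n$ on $[-\delta/2,\delta/2]^d$, and $g$ has spectrum in $[-\Lambda,\Lambda]^d$. Since $\varepsilon_0<e^{-4}$,
$$|g(x+\zeta)|\le e^{-2n-|x|^{1/2}}e^{\Lambda|\zeta|_1}\qquad(|x|_\infty\ge\delta).$$

Put $\lambda=2\pi\lceil3d\Lambda\rceil$ and $u_n=e^{i\lambda x_1}g$. On $|\xi|_\infty\le6\Lambda$ the function $z=(\lambda e_1+\xi)^2$ satisfies $\operatorname{Re}z>0$ and $|z|\le Cn^2$. Lemma 4.2(a), with the symbols $e^{-tz^s}$ and $z^\vartheta$, gives (a) for small $y_0$. The first bound in (b) follows from the lower bound on $g$. For the second, apply Lemma 4.2(b) to $e^{-i\lambda x_1}S_Tu$ with the symbol $e^{Tz^s}$. ∎

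*Proof of Theorem 2.2 (c).* After a translation, $E$ misses some cube $(-\delta,\delta)^d$. Inserting $u_n$ in (3) gives $C_{\rm obs}(\alpha_n)\ge e^n$ for large $n$. The claim follows by monotonicity. ∎

### 4.2 Approximation outside small holes

Fix an integer $q\ge3$, equip $\mathbb C^q$ with the maximum norm, and put
$$\mathcal Df=\big((-\Delta)^{l/q}f\big)_{l=0}^{q-1}.$$
In this subsection and the next, the constants $C$ depend only on $d$ and $q$. We use the polynomials
$$\Theta_n(t)=\sum_{j=n}^{2n-1}\binom{2n-1}jt^j(1-t)^{2n-1-j}.$$
They map $[0,1]$ into itself and satisfy
$$\Theta_n(t)+\Theta_n(1-t)=1,\qquad|\Theta_n(t)|\le\big(4|t|(1+|t|)\big)^n\qquad(t\in\mathbb C). \tag{8}$$

**Lemma 4.4.** *There is $K=K(q)\ge1$ with the following property. For $j\in\mathbb N$ and $0\le l_0<q$ there are entire functions $Q_0,\dots,Q_{q-1}$ and a function $\Phi$, holomorphic in $\operatorname{Re}z>0$, such that*
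$$\begin{aligned}|Q_l(z)|&\le\exp\big(Kj(1+|z|^{2/7})\big)&&(z\in\mathbb C),\\|Q_l(z)-\delta_{ll_0}|&\le(K|z|)^j&&(|z|\le1),\\|Q_l(z)-z^{l/q}\Phi(z)|&\le(K/|z|)^j&&(|z|\ge1,\ |\arg z|\le\pi/8).\end{aligned}$$

*Proof.* The Mittag-Leffler function $\mathcal E(y)=\sum_ky^k/\Gamma(1+bk)$, $0<b<2$, satisfies $|\mathcal E(y)|\le C\exp(|y|^{1/b})$. Moreover $|\mathcal E(y)|\le C/|y|$ for $|\arg y|\ge\phi_0$, for each fixed $\phi_0>b\pi/2$ [Pod99, Theorems 1.5 and 1.6]. Take $b=7/(2q)$, $\phi_0=15\pi/(8q)$, $n=q(j+1)$ and $F=\Theta_n\circ\mathcal E$. By (8),
$$|F(y)-1|\le(C|y|)^n\ \ (|y|\le1),\qquad|F(y)|\le(C/|y|)^n\ \ (|y|\ge1,\ |\arg y|\ge\phi_0),$$
and $|F(y)|\le\exp(Cn(1+|y|^{2q/7}))$ everywhere. Define
$$Q_l(y^q)=\frac1q\sum_{\omega^q=1}(\omega y)^{l-l_0}F(\omega y),\qquad\Phi(z)=\frac1qz^{-l_0/q}F(z^{1/q}).$$
The sum is a function of $y^q$ with a pole of order less than $q$ at $y=0$. So it has no pole, and $Q_l$ is entire.

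The first estimate follows from the growth of $F$ and the maximum principle. The second follows from $\frac1q\sum_\omega(\omega y)^{l-l_0}=\delta_{ll_0}$. For the third, take $y=z^{1/q}$ and note that $|\arg(\omega y)|\ge\phi_0$ for all $\omega\ne1$. ∎

**Lemma 4.5.** *There are $C_2,m_*$, depending only on $d$ and $q$, with the following property. Let $\rho\in(0,1/4)$, let $m\ge m_*$ be an integer, and let $g\colon\mathbb R^d\to\mathbb C^q$ be a Schwartz function with spectrum in $[-m,m]^d$. Then there is a scalar Schwartz function $v$, whose Fourier transform vanishes near $0$ and has Gaussian decay, such that*
$$\begin{aligned}|\mathcal Dv(w)|&\le A\exp(C_2m\rho^{-4/3})&&\text{if }|\operatorname{Im}w|\le\rho,\\|\mathcal Dv(w)+g(w)|&\le Ae^{-3m}&&\text{if }w\in\mathbb R^d,\ \operatorname{dist}(w,\mathbb Z^d)\ge\rho,\end{aligned}$$
*whenever $w$ and $A$ satisfy $|g(w+\zeta)|\le Ae^{m|\zeta|_1}$ for all $\zeta\in\mathbb C^d$.*

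*Proof.* We treat one component $g_{l_0}$ and add the $q$ results at the end. Throughout, $\xi\in\mathbb C^d$ satisfies $|\xi|_\infty\le6m$, and $\nu\in2\pi\mathbb Z^d$.

Put $z_\nu=(\xi+\nu)^2/\mu^2$. Choose $\mu=C'm$ so that $|z_0|\le1/(eK)$. Then choose an integer $M=C''m\ge4m$ so that $|\arg z_\nu|\le\pi/8$ and $|z_\nu|\ge K|\nu|^2/M^2$ for $|\nu|\ge M$. The polynomial
$$\Pi(\zeta)=\prod_{k=1}^d\prod_{j=1}^M\Big(1-\frac{\zeta_k^2}{(2\pi j)^2}\Big)$$
satisfies $\Pi(0)=1$ and $\Pi(\nu)=0$ for $0<|\nu|\le2\pi M$. Since $M!\ge(M/e)^M$, we have $|\Pi(\zeta)|\le(e^2(1+|\zeta|^2/M^2))^{dM}$. In particular $|\Pi(\nu)|\le(|\nu|/M)^{4dM}$ for $|\nu|>2\pi M$. Lemma 4.4 with $j=3dM$ gives, for large $m$,
$$|Q_l(z_0)-\delta_{ll_0}|+\sum_{|\nu|>2\pi M}|\Pi(\nu)|\,|Q_l(z_\nu)-z_\nu^{l/q}\Phi(z_\nu)|\le e^{-M}+\sum_{|\nu|>2\pi M}\Big(\frac M{|\nu|}\Big)^{2dM}\le2e^{-M}. \tag{9}$$

Consider the entire function $G(\zeta)=\Pi(\zeta)Q_l((\xi+\zeta)^2/\mu^2)$. By Young's inequality for products,
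$$\ln|G(\zeta)|\le Cm\big(1+(|\zeta|/m)^{4/7}\big)\le H+\rho|\zeta|/8,\qquad H:=C'''m\rho^{-4/3}\ge M. \tag{10}$$
Let $\tau=\rho^2/(32H)$, so that $1/\tau\le32H^{5/2}$. For real $|x|\ge\rho$, shifting the contour by $ix/(2\tau)$ gives
$$\Big|\int_{\mathbb R^d}G(\zeta)e^{-\tau\zeta^2+ix\cdot\zeta}\,d\zeta\Big|\le C\tau^{-d/2}\exp\Big(H+\frac{\rho^2}{128\tau}+\frac{\rho|x|}{16\tau}-\frac{|x|^2}{4\tau}\Big)\le C\tau^{-d/2}e^{H-4H|x|^2/\rho^2}.$$
By Poisson summation, for large $m$,
$$\Big|\sum_\nu G(\nu)e^{-\tau|\nu|^2+i\nu\cdot x}\Big|\le e^{-H}\qquad(\operatorname{dist}(x,\mathbb Z^d)\ge\rho). \tag{11}$$

Now define
$$a_l(w,\xi)=\mu^{2(l-l_0)/q}\sum_{|\nu|>2\pi M}\Pi(\nu)\,z_\nu^{l/q}\Phi(z_\nu)\,e^{-\tau|\nu|^2+i\nu\cdot w},$$
which is holomorphic in $\xi$. For $|\operatorname{Im}w|\le\rho$, (9) and (10) give
$$|a_l(w,\xi)|\le2\mu^2e^H\sum_\nu e^{2\rho|\nu|-\tau|\nu|^2}\le e^{CH}.$$
For real $w$ with $\operatorname{dist}(w,\mathbb Z^d)\ge\rho$, (9) and (11) give
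$$|a_l(w,\xi)+\delta_{ll_0}|\le3\mu^2e^{-M}.$$

Let $v(x)=(2\pi)^{-d}\int a_0(x,\xi)\widehat{g_{l_0}}(\xi)e^{ix\cdot\xi}\,d\xi$. Its Fourier transform has the stated properties. For real $\xi$ we have $|\xi+\nu|^{2l/q}=\mu^{2l/q}z_\nu^{l/q}$, and hence
$$(-\Delta)^{l/q}v(w)=(2\pi)^{-d}\int a_l(w,\xi)\widehat{g_{l_0}}(\xi)e^{iw\cdot\xi}\,d\xi.$$
For fixed $w$, apply Lemma 4.2(a) to the symbols $a_l(w,\cdot)$ and $a_l(w,\cdot)+\delta_{ll_0}$. Since $3q\,2^d\mu^2e^{-M}\le e^{-3m}$ for large $m$, the lemma follows. ∎

### 4.3 The correction step

We write $B(x,R)$ for a closed ball in $\mathbb R^d$. The next proposition improves a bound $e^{-N}$ to $e^{-WN}$, where $W>1$ outside small holes.

**Proposition 4.6.** *Let $d\ge2$ and $q\ge3$. There are $R\ge d$, $\eta\in(0,1/(16R)]$, $r_0>0$, $N_*>0$ and a $\mathbb Z^d$-periodic Lipschitz function $W\colon\mathbb R^d\to[1/2,2]$ with $\int_{[0,1]^d}\ln W>0$ for which the following holds.*

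*Let $P$ be an even positive integer. Let $\Omega\subset\mathbb R^d$, $N\colon\mathbb R^d\to[N_*,\infty)$ and an entire function $f$ all be $P\mathbb Z^d$-periodic. Assume that*
$$|N(x')-N(x)|\le\eta N(x)|x'-x|^{1/2}\qquad(x,x'\in\mathbb R^d), \tag{12}$$
$$|\mathcal Df(x+iy)|\le e^{-N(x)}\qquad(x\in\Omega,\ |y|\le R). \tag{13}$$
*Then there is a $P\mathbb Z^d$-periodic entire function $v$, with $|v|\le1$ on $\mathbb R^d$, such that*
$$|\mathcal D(f+v)(x+iy)|\le e^{-W(x)N(x)}\qquad(B(x,3R)\subset\Omega,\ |y|\le r_0). \tag{14}$$

*Proof.* (i) *Constants.* Put $R_1=4(d+2)^2$ and $R=e^{d+2}R_1$. Let $C_1$ be the integer from step (iv), which depends only on $d$. For small $\rho$ put
$$\theta=\frac{\rho^{4/3}}{8C_1(C_2+1)}.$$
Let $W$ be periodic and Lipschitz with values in $[1/2,1+\theta/2]$. We require $W=1/2$ where $\operatorname{dist}(x,\mathbb Z^d)\le2\rho$, and $W=1+\theta/2$ where $\operatorname{dist}(x,\mathbb Z^d)\ge3\rho$. Since $d>4/3$, we can fix $\rho<1/6$ so small that
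$$\int_{[0,1]^d}\ln W\ge c\rho^{4/3}-C\rho^d>0. \tag{15}$$
Put $\eta=\theta/(16R)$ and $r_0=\theta\rho/32$, and let $N_*$ be large in terms of these constants.

For $z\in\mathbb Z^d$ let $n_z=\lceil\theta N(z)\rceil$ and $\omega_z(x)=n_z|x-z|^{1/2}$. By (12), $|N(x)-N(z)|\le\omega_z(x)/(16R)$. Therefore
$$\sum_ze^{-bN(z)-\omega_z(x)/4}\le Ce^{-bN(x)}\qquad(0\le b\le2). \tag{16}$$

(ii) *An approximate partition of unity.* Number the classes of $\mathbb Z^d/(2\mathbb Z)^d$. Write $z'\prec z$ if $|z'-z|_\infty=1$ and the class of $z'$ precedes that of $z$. Define
$$\chi_z=\Theta_{n_z}(\psi(\cdot-z)),\qquad\varphi_z=\chi_z\prod_{z'\prec z}(1-\chi_{z'}).$$
Let $x$ be real. By (8) and Lemma 4.1,
$$\chi_z(x)\le e^{-n_z-\omega_z(x)}\ \ (|x-z|_\infty\ge1),\qquad1-\chi_z(x)\le e^{-n_z-\omega_z(x)}\ \ (|x-z|_\infty\le\tfrac12),$$
and always $0\le\varphi_z(x)\le e^{dn_z-\omega_z(x)}$.

The relation $\prec$ totally orders $I=\{z:|x-z|_\infty<1\}$. If all $\chi_z(x)$ with $z\notin I$ are replaced by $0$, then $\sum_z\varphi_z(x)$ telescopes to $1-\prod_{z\in I}(1-\chi_z(x))$. Hence, by (16),
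$$\Big|1-\sum_z\varphi_z(x)\Big|\le\prod_{z\in I}(1-\chi_z(x))+C\sum_{z\notin I}\chi_z(x)\le Ce^{-\theta N(x)}. \tag{17}$$

(iii) *Local approximation.* Let $h=\mathcal Df$. If $B(z,R)\subset\Omega$, let $T_z$ be the Taylor polynomial of $h$ at $z$ of degree less than $n_z$. Otherwise let $T_z=0$.

In the first case $|h|\le e^{-N(z)+n_z}$ on the complex ball $|\zeta-z|\le R$. So the homogeneous Taylor term of degree $k$ is bounded by $e^{-N(z)+n_z}(|\zeta-z|/R)^k$. Using $1+t\le e^{\sqrt t}$ and $R\ge16$, we get in both cases
$$|T_z(\zeta)|\le\exp\big(-N(z)+n_z+n_z|\zeta-z|^{1/2}/4\big)\qquad(\zeta\in\mathbb C^d). \tag{18}$$

Suppose $B(x,2R)\subset\Omega$. We claim that for all $z$,
$$\varphi_z(x)\,|h(x)-T_z(x)|\le2e^{-N(z)-n_z-\omega_z(x)/4}.$$
If $|x-z|\le R_1$, then $B(z,R)\subset\Omega$ and the Taylor remainder is at most $2e^{-N(z)+n_z}e^{-(d+2)n_z}$, which suffices. If $|x-z|>R_1$, then $|h(x)|$ and $|T_z(x)|$ are both bounded by the right side of (18), and we use $\omega_z(x)\ge2(d+2)n_z$.

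Put $g_z=\varphi_zT_z$. The claim, (16) and (17) give
$$\Big|h(x)-\sum_zg_z(x)\Big|\le Ce^{-(1+\theta)N(x)}\qquad(B(x,2R)\subset\Omega). \tag{19}$$

(iv) *The correction.* For $z'\prec z$ we have $n_{z'}\le2n_z$. So (8), Lemma 4.1 and (18) give
$$|g_z(x+iy)|\le\exp\big(-N(z)+C_dn_z(1+|y|)-\omega_z(x)/4\big)\qquad(x,y\in\mathbb R^d),$$
where $C_d$ depends only on $d$. Consequently there is an integer $C_1=C_1(d)$ such that, with $m_z=C_1n_z$,
$$|g_z(x+iy+\zeta)|\le e^{-N(z)+m_z-\omega_z(x)/4}\,e^{m_z|\zeta|_1}\qquad(|y|\le1,\ \zeta\in\mathbb C^d).$$
By the Paley–Wiener theorem, $g_z$ is a Schwartz function with spectrum in $[-m_z,m_z]^d$.

Let $v_z$ be the function given by Lemma 4.5, and put $v=\sum_zv_z$. The family $(g_z)$ is invariant under translations by $P\mathbb Z^d$, and we choose $(v_z)$ with the same property. Then $v$ is a finite sum of periodizations with Gaussian decay of the Fourier coefficients, so it is periodic and entire.

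The choice of $\theta$ ensures $m_z+C_2m_z\rho^{-4/3}\le N(z)/4$. Lemma 4.5, (16) and (19) therefore yield
$$|\mathcal Dv(x+iy)|\le Ce^{-3N(x)/4}\qquad(x\in\mathbb R^d,\ |y|\le\rho), \tag{20}$$
$$|\mathcal D(f+v)(x)|\le Ce^{-(1+\theta)N(x)}\qquad(B(x,2R)\subset\Omega,\ \operatorname{dist}(x,\mathbb Z^d)\ge\rho). \tag{21}$$
In particular $|v|\le1$ on $\mathbb R^d$.

(v) *Return to a complex strip.* Let $B(x,3R)\subset\Omega$. If $\operatorname{dist}(x,\mathbb Z^d)\le2\rho$, then $W(x)=1/2$, and (14) follows from (13) and (20).

Otherwise take a real unit vector $e$ and consider $\zeta\mapsto\mathcal D(f+v)(x+\rho\zeta e)$ on the upper unit half-disc. This function is bounded by $1$. By (12) and (21), it is at most $C\exp(-(1+\theta)(1-\theta/16)N(x))$ on the diameter. The harmonic measure of the diameter at $it$ is $1-\frac4\pi\arctan t$, which is at least $1-\theta/16$ for $0\le t\le r_0/\rho$. Since $(1+\theta)(1-\theta/16)^2\ge1+3\theta/4$, the two-constants theorem gives (14) for large $N_*$. ∎

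### 4.4 Construction of the set

*Proof of Theorem 2.3.* For each $q\ge3$ we construct a closed periodic set $E_q\not\ni0$ with $|[0,1]^d\setminus E_q|<2^{-q}\varepsilon$ which works for all orders $s=k/q$. Since $C_{\rm obs}$ increases when the set shrinks, $E=\bigcap_qE_q$ then proves the theorem. Fix $q$ and take $R,\eta,r_0,N_*,W$ from Proposition 4.6.

(i) *The weights.* For an integer $L\ge\max\{256,R/r_0\}$ and $n\in\mathbb N$ let
$$N_j(x)=n\prod_{k=1}^jW(x/L^k)\qquad(j\ge0).$$
We claim that all $N_j$ satisfy (12) if $L$ is large. Let $K_W\ge1$ be a Lipschitz constant of $\ln W$, and let $t=|x'-x|$. Then
$$|N_j(x')-N_j(x)|\le(e^\Sigma-1)N_j(x),\qquad\Sigma=\sum_{k\ge1}\min\{\ln4,\,K_WtL^{-k}\}.$$
For $t\le\sqrt L$ and large $L$ we have $\Sigma\le2K_Wt/L\le1$, so $e^\Sigma-1\le4K_WL^{-3/4}t^{1/2}$. For $t>\sqrt L$, splitting the sum at $L^k=K_Wt$ gives $e^\Sigma\le e^2(K_Wt)^{1/4}\le e^2K_WL^{-1/8}t^{1/2}$. This proves the claim, and we fix such an $L=L(d,q)$.

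(ii) *The set.* Let $\delta>0$ be small and take $y_0$ from Lemma 4.3. Fix an even integer $P\ge\max\{R/y_0,7R/\delta\}$, and put
$$W_j(x)=\prod_{k=0}^{j-1}W(PL^kx),\qquad\beta=\frac12\int_{[0,1]^d}\ln W>0.$$
The map $x\mapsto Lx$ is ergodic on $\mathbb R^d/\mathbb Z^d$. By Birkhoff's theorem, $\frac1j\ln W_j\to2\beta$ almost everywhere. Hence the closed periodic set
$$E_q=\big\{x:\ \operatorname{dist}_\infty(x,\mathbb Z^d)\ge2\delta,\ \ W_j(x)\ge e^{\beta j}\text{ for all }j\ge j_0\big\}$$
has the required measure if $\delta$ is small and $j_0$ is large.

(iii) *The iteration.* Let $s\in(0,1/2)$ have denominator $q$, let $n$ be large, and put $J=\lfloor(1-\sigma)\ln n/\ln L\rfloor$. For $j\le J$ we have $N_j\ge2^{-J}n\ge\sqrt n\ge N_*$. Let $\delta_0=\delta$ and $\delta_{j+1}=\delta_j+3R/(PL^j)$, so that $\delta_j\le\delta+6R/P$. Define
$$\Omega_j=PL^j\cdot\{x:\operatorname{dist}_\infty(x,\mathbb Z^d)\ge\delta_j\}.$$

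Let $f_0$ be the periodization of $u_n$. We construct $PL^j\mathbb Z^d$-periodic entire functions $F_j$, $0\le j\le J$, with
$$|\mathcal DF_j(x+iy)|\le e^{-N_j(x)}\qquad(x\in\Omega_j,\ |y|\le R). \tag{22}$$
Note that $|\mathcal D[g(\cdot/t)]|\le|(\mathcal Dg)(\cdot/t)|$ for $t\ge1$. So $F_0=f_0(\cdot/P)$ satisfies (22) by Lemma 4.3(a).

Given $F_j$, take $v_j$ from Proposition 4.6 and set $F_{j+1}=(F_j+v_j)(\cdot/L)$. For $x\in\Omega_{j+1}$ we have $B(x/L,3R)\subset\Omega_j$. Also $R/L\le r_0$ and $N_{j+1}=(WN_j)(\cdot/L)$. Thus (14) gives (22) for $j+1$.

Put $h=1/(PL^J)$ and $f=F_J(\cdot/h)$. Then $f$ is entire and $\mathbb Z^d$-periodic, and $\|f-f_0\|_\infty\le J$. By Lemma 4.3(b), with norms over $[0,1]^d$,
$$\|S_Tf\|_p-\alpha_n\|f\|_p\ge\alpha_ne^{n/2}-2J\ge1. \tag{23}$$

(iv) *The observation.* Let $x\in E_q$, and let $n$ be so large that $J\ge j_0$. Then $N_J(x/h)=nW_J(x)\ge ne^{\beta J}$, and the cube $x/h+[-1,1]^d$ lies in $\Omega_J$. By (12) and (22), on the polydisc of radius $h$ about $x$,
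$$|\mathcal Df|\le A:=h^{-2}\exp(-ne^{\beta J}/2).$$

Here rationality enters. For $m\in\mathbb N_0$ we can write $ms=j+l/q$ with $j\in\mathbb N_0$ and $0\le l<q$. Then $2j\le\sigma m$ and $(2j)!\le(m!)^\sigma$. Cauchy's estimates for the $l$-th component of $\mathcal Df$ give
$$|(-\Delta)^{ms}f(x)|\le A\,d^j(2j)!\,h^{-2j}\le A\,(dh^{-\sigma})^m(m!)^\sigma.$$
The Fourier coefficients of $f$ decay exponentially, so $S_tf=\sum_m(-t)^m(-\Delta)^{ms}f/m!$. We use
$$\sum_m\frac{X^m}{(m!)^{1-\sigma}}\le2\exp\big((2X)^{1/(1-\sigma)}\big)\quad(X\ge0),\qquad h^{-1}\le Pn^{1-\sigma}.$$
With $\beta'=\beta(1-\sigma)/\ln L>0$ we obtain, for large $n$,
$$\sup_{[0,T]\times E_q}|S_tf(x)|\le2Ae^{Cn^\sigma}\le\exp(-cn^{1+\beta'}). \tag{24}$$

(v) *Passage to $L_p(\mathbb R^d)$.* Let $\phi$ be a Gaussian with $\|\phi\|_p=1$, and put $\phi_\tau=\tau^{d/p}\phi(\tau\,\cdot)$. If $k_t$ is the kernel of $S_t$, then
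$$\|S_t(\phi_\tau f)-\phi_\tau S_tf\|_p\le\|f\|_\infty\int k_t(y)\,\|\phi(\cdot-\tau y)-\phi\|_p\,dy\to0\qquad(\tau\to0),$$
uniformly in $t\le T$. Moreover $\|\phi_\tau g\|_p\to\|g\|_{L_p([0,1]^d)}$ for continuous periodic $g$. Insert $\phi_\tau f$ in (3), for the set $E_q$, and let $\tau\to0$. By (23) and (24),
$$C_{\rm obs}\big(e^{-C_*n^\sigma}\big)\ge T^{-1/r}\exp(cn^{1+\beta'})$$
for all large $n$. By monotonicity, $\kappa_-(s,E_q)\ge(1+\beta')/\sigma$, and $\beta'$ depends only on $d$ and $s$. ∎

## 5 Application: the cost of $\alpha$-controllability

Let $p\in[1,\infty)$ and $r\in[1,\infty]$. Let $K(\alpha)$ be the infimum of all $C$ such that every $x_0\in L_p(\mathbb R^d)$ admits a control for (1) with
$$\|u\|_{L_r((0,T);L_p(E))}\le C\|x_0\|_p\qquad\text{and}\qquad\|x(T)\|_p\le\alpha\|x_0\|_p.$$

**Corollary 5.1.** *Theorems 2.2 and 2.3 and Corollary 2.4 remain true with $K(\alpha)$ in place of $C_{\rm obs}(\alpha)$.*

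*Proof.* By [EGST21, Theorem 2.8], inequality (3) with the conjugate exponents $p',r'$ and constants $C,\alpha$ holds if and only if every accuracy $\alpha'>\alpha$ is attainable with cost $C$. Hence $C_{\rm obs}(\alpha)\le K(\alpha)\le C_{\rm obs}(\alpha/2)$, where $C_{\rm obs}$ refers to $p',r'$. ∎

*Remark 5.2.* In particular, for $0<s<1/2$ and thick $E$, the system (1) is approximately null-controllable with uniform cost in every time. The negative statement quoted after [EGST21, Corollary 4.4] should therefore be read as a statement about exact null-controllability.

*Remark 5.3.* The set in Theorem 2.3 satisfies the uncertainty principle (5) for all $\lambda$, and the dissipation estimate also holds for all $\lambda$. So no criterion based on these two estimates alone can remove the term $c_1\lambda$ from the bound on $\alpha$ in (2), even for self-adjoint semigroups. For rational $s$ this remains impossible if $C_{\rm obs}$ is allowed to grow like $\exp(\lambda^{1+\epsilon})$ with $\epsilon>0$ small enough in terms of $s$.
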